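\documentclass[1p,number]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{thm:main}}
\newproof{proofjoint}{Proof of Theorem \ref{thm:joint}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\matQ}{{\bf Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The effect of modulation speed on Brownian motion reflected at a random barrier, with applications to fluid queues and ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Brownian motion with drift which is reflected at zero and at a random upper barrier $b(ct)$. Here $b$ is a stationary process, bounded away from zero and independent of the Brownian motion. We prove that the stationary content is stochastically nonincreasing, and the loss rate is nondecreasing, in the speed $c$. No Markov, reversibility or monotonicity assumption is made on $b$. The proof rests on a coupling under which a slowed down Brownian path lies above a time shifted copy of the original one. We then let a finite irreducible Markov chain jointly modulate the drift, the (positive) diffusion coefficient and both barriers, and determine when the loss rate is nondecreasing in the speed for every chain and every choice of barriers. With a fixed lower barrier, this happens if and only if the ratio of drift to variance is the same in all states. With two modulated barriers and at least three states, it happens if and only if the drift vanishes. The coupling also orders ruin probabilities under an independent stationary bankruptcy level, and an example shows that this ordering fails for Poisson input.
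\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The room available to a storage system often changes with time, for instance because part of the buffer is lent to another station. A natural model is a Brownian motion reflected at zero and at a random upper barrier, where the content that does not fit is lost. The Skorohod problem with moving barriers is well understood \cite{bkr}. D'Auria and Kella \cite{dk} showed how to compute the stationary distribution when the barriers, together with the drift and the diffusion coefficient, are modulated by a finite Markov chain.

Their solution is obtained by gluing matrix exponentials, and from it one cannot easily see what the modulation does to the system. The most basic question of this kind concerns its time scale. Suppose that the buffer takes the same sizes, in the same order and for the same fractions of time, but changes faster. Does the system get better or worse?

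For modulation of the \emph{input} this question goes back to Ross \cite{ross}, who conjectured that faster modulation reduces congestion. The conjecture was proved under structural assumptions on the environment, such as stochastic monotonicity of the chain and of its time reversal \cite{ccp,br,mr}, and finite state counterexamples were recently given by Shmalo \cite{shmalo}. The positive results use the fact that a faster environment of this type has less positively dependent values. This is not so in general. If $b$ is periodic with a random phase, then $b(0)$ and $b(ct)$ coincide each time that $ct$ is a multiple of the period, and one may expect resonances as $c$ varies.

We show that for a Brownian motion with one independently modulated barrier there are no such resonances. For \emph{every} stationary barrier which is bounded away from zero, faster modulation makes the stationary content stochastically smaller and the loss rate larger (Theorems~\ref{thm:main} and~\ref{thm:loss}). This covers all finite irreducible chains, as well as semi-Markov, periodic and diffusive barriers. The reason is a property of Brownian motion alone: a path stopped at zero and slowed down by any factor can be placed above a time shifted copy of the original (Theorem~\ref{thm:coupling}). The shift is random, but a stationary barrier does not notice it. For the jointly modulated model of \cite{dk}, with positive variances, we identify the drifts and variances for which the loss rate is nondecreasing in the speed whatever the chain and the barriers (Theorem~\ref{thm:joint}). We know of no earlier comparison of this generality for modulated barriers.

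Several ingredients come from earlier work. The passage from reflection to absorption is Siegmund duality \cite{siegmund}, in the stationary form of Asmussen and Sigman \cite{as}. The coupling is built on Williams' decomposition at the maximum \cite{williams}. Asmussen, Glynn and Pitman \cite{agp} used this decomposition, with an independent uniformly shifted grid, to study the error made by sampling a Brownian maximum. For sampling on a regular grid, a related monotonicity in the mesh is known for the discrete Pickands constant of Brownian motion \cite{bj}. The proof of Theorem~\ref{thm:joint} treats the loss rate as the capacity of a nonreversible process. The monotonicity of such capacities is close to the Dirichlet principle of Gaudilli\`ere and Landim \cite{gl}, and to the monotonicity in the frequency of periodic parabolic eigenvalues \cite{llpz}.

Section~\ref{sec:model} introduces the model and its dual. Section~\ref{sec:stat} contains the comparison of stationary distributions and the coupling. Section~\ref{sec:fluid} deals with the loss rate, first for an independent barrier and then under joint modulation. Section~\ref{sec:ruin} gives the applications to dividends and ruin, and the counterexample for Poisson input.

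%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

Let $W$ be a Wiener process and $X(t)=\mu t+\sigma W(t)$, with $\mu\in\R$ and $\sigma>0$. Let $b=\{b(t)\,|\ t\in\R\}$ be a strictly stationary c\`adl\`ag process, independent of $W$, with values in $[\beta,\infty)$ for some constant $\beta>0$. For a speed $c>0$ there is a unique triple $(Z_c,L_c,U_c)$ such that
\begin{equation}\label{eq:def}
Z_c(t)=X(t)+L_c(t)-U_c(t)\in[0,b(ct)],\qquad t\ge0,
\end{equation}
where $L_c$ and $U_c$ are nondecreasing, right continuous, start from zero and satisfy
\[
\int_0^\infty Z_c(t)\,dL_c(t)=0\quad\mbox{ and }\quad\int_0^\infty\big(b(ct)-Z_c(t)\big)\,dU_c(t)=0\ ,
\]
see \cite{bkr}. The process $L_c$ is continuous. The content $Z_c$ jumps only when the barrier drops below it, and it then lands on the barrier.

We will use the representation
\begin{equation}\label{eq:supinf}
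Z_c(t)=\sup_{0\le s\le t}\min\Big\{X(t)-X(s),\ \inf_{s\le r\le t}\big(b(cr)+X(t)-X(r)\big)\Big\}\ .
\end{equation}
To verify it, first take for $s$ the last zero of $Z_c$ in $[0,t]$. Then $L_c$ is constant on $[s,t]$, so that $Z_c(t)\le Z_c(r)+X(t)-X(r)$ for all $r\in[s,t]$. This gives one inequality. For the other, fix any $s$ and let $r$ be the first time in $[s,t]$ with $U_c(r)=U_c(t)$. Then $Z_c(t)\ge Z_c(r)+X(t)-X(r)$, and either $r=s$, or $Z_c(r)$ is one of $b(cr)$ and $b(cr-)$.

For $\delta>0$ let $e_\delta$ be an exponential time with rate $\delta$, independent of $(W,b)$. We write $Z_c(e_0)$ for the limit in distribution of $Z_c(t)$ as $t\to\infty$ and call it the stationary content. Its existence is part of the next lemma. When $b$ is a function of a finite irreducible Markov chain, its law is the content marginal of the stationary distribution studied in \cite{dk}. For $\delta\ge0$ put
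\[
\nu=\sqrt{\mu^2+2\delta\sigma^2}\quad\mbox{ and }\quad\varphi=(\nu-\mu)/\sigma^2\ .
\]

\begin{lemma}\label{lem:dual}
Let $\delta\ge0$ and $x>0$. Let $D$ be a Brownian motion with drift $-\nu$ and variance $\sigma^2$, started at $x$ and independent of $b$, and let $T$ be its first zero. Then
\begin{equation}\label{eq:dual}
\Pr\{Z_c(e_\delta)>x\}=e^{-\varphi x}\,\Pr\Big\{\inf_{0\le s\le T}\big(b(-cs)-D(s)\big)>0\Big\}\ .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $t$, the process $x-X(t)+X(t-s)$, $0\le s\le t$, is distributed as a Brownian motion $D_0$ with drift $-\mu$ started at $x$. Let $T_0$ be the first zero of $D_0$. Since $D_0$ takes negative values immediately after $T_0$ and $b\ge\beta$, formula (\ref{eq:supinf}) and the stationarity of $b$ give
\[
\Pr\{Z_c(t)>x\}=\Pr\Big\{T_0<t,\ \inf_{0\le s\le T_0}\big(b(-cs)-D_0(s)\big)>0\Big\}\ .
\]
The right side increases with $t$, and $Z_c(t)\le b(ct)$ is tight, so $Z_c(t)$ converges in distribution. Replacing $t$ by $e_\delta$, or letting $t\to\infty$ if $\delta=0$, replaces the indicator of $\{T_0<t\}$ by $e^{-\delta T_0}1_{\{T_0<\infty\}}$. By Girsanov's theorem, $e^{\varphi x-\delta T_0}1_{\{T_0<\infty\}}$ is the density of the law of $D$ with respect to that of $D_0$, when both are stopped at zero. \qed
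\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stationary Distribution}\label{sec:stat}

Throughout this section $X$ and $b$ are as in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
For every $\delta\ge0$, every $x\ge0$ and all speeds $0<c_1<c_2$,
\[
\Pr\{Z_{c_2}(e_\delta)>x\}\le\Pr\{Z_{c_1}(e_\delta)>x\}\ .
\]
In particular, the stationary content is stochastically nonincreasing in the speed of the barrier.
\end{theorem}

By Lemma~\ref{lem:dual}, we have to show that the dual path is more likely to reach the barrier when the barrier moves faster, or equivalently when the path moves more slowly. Slowing down a given path will not do, since its peaks may then miss the dips of the barrier. We use a different copy of the path instead.

\subsection{A slow Brownian path lies above a fast one}

\begin{theorem}\label{thm:coupling}
Consider a Brownian motion with drift $-\nu\le0$ and variance $\sigma^2>0$, started at $x>0$ and stopped at its first zero. For every $c\ge1$ one can construct two copies $D$ and $D'$ of it, with lifetimes $T$ and $T'$, and a random variable $h\ge0$ such that almost surely $h+T\le cT'$ and
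\begin{equation}\label{eq:coupling}
D(s)\le D'\Big(\frac{s+h}{c}\Big)\ ,\qquad 0\le s\le T\ .
\end{equation}
\end{theorem}

\begin{proof}
By scaling space we may take $\sigma=1$. Let $q_\nu(r)=\nu\coth(\nu r)$, with $q_0(r)=1/r$. By a $\mathrm{Bes}(\nu)$ process we mean a solution of
\begin{equation}\label{eq:bes}
dR(s)=dB(s)+q_\nu(R(s))\,ds\ ,
\end{equation}
where $B$ is a Wiener process, which is positive for $s>0$. Thus $\mathrm{Bes}(0)$ is the three dimensional Bessel process, and $\mathrm{Bes}(\nu)$ is obtained from it by the change of measure associated with the martingale $e^{-\nu^2s/2}\sinh(\nu R(s))/(\nu R(s))$. We denote by $\tau_m$ the first hitting time of $m$. For a process started below $m$ and stopped at $\tau_m$, the density of $\mathrm{Bes}(\nu)$ with respect to $\mathrm{Bes}(0)$ is a constant multiple of $e^{-\nu^2\tau_m/2}$.

\emph{Step 1: the path seen from its maximum.} We use two facts due to Williams \cite{williams}.
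\begin{itemize}
\item[(a)] If $R$ is $\mathrm{Bes}(\nu)$ started at $0$, then $\{m-R(\tau_m-s)\,|\ 0\le s\le\tau_m\}$ has the same law as $\{R(s)\,|\ 0\le s\le\tau_m\}$.
\item[(b)] Given that its maximum is $m$, the path $D$ consists of two independent pieces. The first is $\mathrm{Bes}(\nu)$ started at $x$ and stopped at $\tau_m$. The second is $m-R$, where $R$ is $\mathrm{Bes}(\nu)$ started at $0$ and stopped at $\tau_m$.
\end{itemize}
For $\nu=0$, (a) is Proposition~VII.4.8 of \cite{ry}. By Theorem~XII.4.5 there, a Brownian excursion with maximum $m$ consists of two independent $\mathrm{Bes}(0)$ processes, run from $0$ to $m$ and placed back to back. Keeping the part of the excursion after it first reaches $x$, and using (a), gives (b) for $\nu=0$. Both facts extend to $\nu>0$. Indeed, the density $e^{-\nu^2\tau_m/2}$ is unchanged by the reversal in (a). The law of $D$ has density $e^{\nu x-\nu^2T/2}$ with respect to the driftless one, and this density factorizes over the two pieces in (b).

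The first piece in (b) can be realized as the part between $\tau_x$ and $\tau_m$ of a $\mathrm{Bes}(\nu)$ process started at $0$. The reversal in (a) maps this part onto the initial part of the path, up to the last visit to $m-x$ before $\tau_m$. Hence $D$ can be constructed as follows. Sample $m>x$ from the law of the maximum and, independently, two independent $\mathrm{Bes}(\nu)$ processes $R_-$ and $R_+$ started at $0$. Let $g$ be the last visit of $R_-$ to $m-x$ before it hits $m$, and let $d$ be the time at which $R_+$ hits $m$. Then $T=g+d$ and
\begin{equation}\label{eq:build}
D(g-s)=m-R_-(s),\quad 0\le s\le g,\qquad D(g+s)=m-R_+(s),\quad 0\le s\le d\ .
\end{equation}

\emph{Step 2: slowing down a Bessel process.} The function $q_\nu(r)$ is decreasing in $r$ and increasing in $\nu\ge0$. Let $R$ and $\rho$ be $\mathrm{Bes}(\nu)$ and $\mathrm{Bes}(\nu/\sqrt c)$ processes, started at $0$ and driven by the same $B$. The difference $\rho-R$ is absolutely continuous, and its derivative is nonpositive whenever $\rho>R$. Therefore $\rho\le R$. The same argument gives pathwise uniqueness for (\ref{eq:bes}), so by the Yamada--Watanabe theorem the two processes can indeed be driven by the same $B$.

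Put $R'(s)=\rho(cs)/\sqrt c$. Since $\sqrt c\,q_{\nu/\sqrt c}(\sqrt c\,r)=q_\nu(r)$, the process $R'$ is again $\mathrm{Bes}(\nu)$ started at $0$, and
\begin{equation}\label{eq:bescoupling}
R'(s/c)=\frac{\rho(s)}{\sqrt c}\le R(s)\ ,\qquad s\ge0\ .
\end{equation}

\emph{Step 3: aligning the maxima.} Take two independent pairs $(R_-,R_-')$ and $(R_+,R_+')$ as in Step~2 and a single independent maximum $m$. Construct $D$ from $(m,R_-,R_+)$ and $D'$ from $(m,R'_-,R'_+)$ as in (\ref{eq:build}), the latter with times $g'$ and $d'$.

By (\ref{eq:bescoupling}), $R_+'$ stays below $m$ on $[0,d/c)$, so $cd'\ge d$. Likewise $R'_-$ stays below $m$ on $[0,g/c]$, and $R'_-(g/c)\le m-x$. It must therefore visit $m-x$ at or after time $g/c$ before hitting $m$, so $cg'\ge g$.

Let $h=cg'-g\ge0$. Then $h+T=cg'+d\le cT'$. For $-g\le s\le d$, with the sign in $R_\pm$ being that of $s$,
\[
D'\Big(\frac{g+s+h}{c}\Big)=D'\Big(g'+\frac sc\Big)=m-R'_\pm(|s|/c)\ge m-R_\pm(|s|)=D(g+s)\ .
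\]
This is (\ref{eq:coupling}). \qed
\end{proof}

\begin{proofmain}
By right continuity it suffices to consider $x>0$. Take $(D,D',h)$ from Theorem~\ref{thm:coupling} with $c=c_2/c_1$, independent of $b$, and put $\tilde b(t)=b(t-c_1h)$. Since $b$ is stationary, the conditional law of $\tilde b$ given $(D,D',h)$ is the law of $b$. Thus $\tilde b$ is a copy of $b$ which is independent of $D$.

For $0\le s\le T$ the time $s'=(s+h)/c$ belongs to $[0,T']$, and $b(-c_2s')=\tilde b(-c_1s)$. By (\ref{eq:coupling}),
\[
\inf_{0\le s'\le T'}\big(b(-c_2s')-D'(s')\big)\le\inf_{0\le s\le T}\big(\tilde b(-c_1s)-D(s)\big)\ .
\]
The result now follows from Lemma~\ref{lem:dual}. \qed
\end{proofmain}

\subsection{The extreme speeds}

Let $b_*=\inf_{t\in\R}b(t)$. For a random level $K$ which is independent of $W$, denote by $Z^K$ the reflection of $X$ in the interval $[0,K]$.

\begin{corollary}\label{cor:extreme}
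Let $\delta\ge0$ and $x>0$. As $c$ increases from $0$ to $\infty$, the probability $\Pr\{Z_c(e_\delta)>x\}$ moves monotonically from $\Pr\{Z^{b(0)}(e_\delta)>x\}$ to $\Pr\{Z^{b_*}(e_\delta)>x\}$. These two values are therefore the best bounds that hold for all speeds.
\end{corollary}

\begin{proof}
A stationary c\`adl\`ag process is almost surely continuous at $0$. Hence the infimum in (\ref{eq:dual}) tends to $b(0)-\max D$ as $c\to0$. By stationarity, for fixed $s_1<s_2$ the infimum of $b$ over $[-cs_2,-cs_1]$ tends to $b_*$ in probability as $c\to\infty$. Applying this to small intervals around the time of the maximum of $D$, we see that the infimum in (\ref{eq:dual}) tends to $b_*-\max D$ in probability. The law of $\max D$ has no atoms, so the probabilities converge in both cases. The limits are identified by Lemma~\ref{lem:dual} for barriers which are constant in time. \qed
\end{proof}

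%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fluid queues with modulated buffer}\label{sec:fluid}

When $Z_c$ is the content of a fluid queue, $U_c$ is the amount of fluid lost and $L_c$ is the unused service capacity. The loss rate is
\[
\ell(c)=\lim_{t\to\infty}\frac{\E[U_c(t)]}{t}\ .
\]
For a constant buffer $K$ it equals $\ell^\circ(K)=\mu/(1-e^{-2\mu K/\sigma^2})$, to be read as $\sigma^2/(2K)$ when $\mu=0$.

\subsection{A buffer which is independent of the input}

\begin{theorem}\label{thm:loss}
In the model of Section~\ref{sec:model} the loss rate $\ell(c)$ exists and is nondecreasing in $c$, with
\[
\lim_{c\to0}\ell(c)=\E[\ell^\circ(b(0))]\quad\mbox{ and }\quad\lim_{c\to\infty}\ell(c)=\E[\ell^\circ(b_*)]\ .
\]
For every $\delta>0$, both $\E\int_0^\infty e^{-\delta t}\,dL_c(t)$ and $\E\int_0^\infty e^{-\delta t}\,d(U_c-L_c)(t)$ are nondecreasing in $c$, and hence so is $\E\int_0^\infty e^{-\delta t}\,dU_c(t)$.
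\end{theorem}

\begin{proof}
Fix $0<x<\beta$ and $\delta\ge0$. Let $F$ solve $\frac12\sigma^2F''-\mu F'-\delta F=1$ with $F(0)=F'(0)=0$. The derivative $F'$ solves the homogeneous equation, whose characteristic roots are real, and $F''(0)>0$. Hence $F'(x)>0$.

Put $f(z)=-F((x-z)^+)$. This function is continuously differentiable, vanishes on $[x,\infty)$ and satisfies $\frac12\sigma^2f''+\mu f'-\delta f=-1$ on $(0,x)$. The jumps of $Z_c$ and the increase of $U_c$ occur only at levels which are at least $\beta$, so they do not contribute to It\^o's formula for $f(Z_c)$. We get
\[
e^{-\delta t}\,\E[f(Z_c(t))]+F(x)=-\int_0^te^{-\delta s}\,\Pr\{Z_c(s)\le x\}\,ds+F'(x)\,\E\int_0^te^{-\delta s}\,dL_c(s)\ .
\]
For $\delta>0$, letting $t\to\infty$ gives
\[
F'(x)\,\E\int_0^\infty e^{-\delta s}\,dL_c(s)=F(x)+\frac1\delta\,\Pr\{Z_c(e_\delta)\le x\}\ ,
\]
while (\ref{eq:def}) gives
\[
\E\int_0^\infty e^{-\delta s}\,d(U_c-L_c)(s)=\frac\mu\delta-\E[Z_c(e_\delta)]\ .
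\]
Both right sides are nondecreasing in $c$ by Theorem~\ref{thm:main}.

For $\delta=0$ we divide by $t$ before letting $t\to\infty$, and find that $\E[L_c(t)]/t$ tends to $\Pr\{Z_c(e_0)\le x\}/F'(x)$. Moreover $\E[Z_c(t)]/t\to0$, because $Z_c(t)$ is tight and $Z_c(t)/t\le2\sup_{s\le t}|X(s)|/t$ is bounded in $L^2$ for $t\ge1$. By (\ref{eq:def}),
\[
\ell(c)=\mu+\frac{\Pr\{Z_c(e_0)\le x\}}{F'(x)}\ .
\]
Theorem~\ref{thm:main} and Corollary~\ref{cor:extreme} complete the proof. \qed
\end{proof}

\subsection{Joint modulation of the input and of both barriers}

We turn to the model of \cite{dk}. Let $J$ be a Markov chain on $\{1,\ldots,N\}$, independent of $W$, with rate matrix $c\matQ$. Here $\matQ=(q_{ij})$ is irreducible with stationary distribution $\pi$. While $J=i$, the content $Z$ is a Brownian motion with drift $\mu(i)$ and diffusion coefficient $\sigma(i)>0$, reflected in $[a(i),b(i)]$, where $a(i)<b(i)$. When $J$ jumps to $j$, the content moves to the nearest point of $[a(j),b(j)]$. As before, $\ell(c)$ is the long run expected rate of the upper regulator $U$, jumps included. We write
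\[
\gamma_i=2\mu(i)/\sigma^2(i)\ .
\]
A change of speed now acts on the input as well as on the buffer, and the two effects may have opposite signs.

\begin{theorem}\label{thm:joint}
Fix $N\ge2$ and the parameters $\mu(i)\in\R$ and $\sigma(i)>0$.
\begin{itemize}
\item[(i)] The loss rate is nondecreasing in $c>0$ for every irreducible $\matQ$ and every choice of barriers with $a\equiv0$ if and only if $\gamma_1=\cdots=\gamma_N$.
\item[(ii)] If $\mu\equiv0$, then the loss rate is nondecreasing in $c>0$ for every irreducible $\matQ$ and every choice of both barriers. For $N\ge3$ the condition $\mu\equiv0$ is also necessary.
\end{itemize}
In both positive cases the loss rate is strictly increasing, unless all the intervals $[a(i),b(i)]$ coincide.
\end{theorem}

The proof is based on a bilinear formula for the loss rate. Let $\cH$ be the set of vectors $g=(g_1,\ldots,g_N)$ of absolutely continuous functions on $\R$ with square integrable derivatives, such that $g_i=0$ on $(-\infty,a(i)]$ and $g_i=1$ on $[b(i),\infty)$. On the linear span of $\cH$ define
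\[
\mathcal{A}_c(h,g)=\sum_i\pi_i\int_\R\Big(\frac{\sigma^2(i)}2\,h_i'g_i'+\mu(i)\,h_ig_i'-c\,(\matQ h)_i\,g_i\Big)\,dz\ .
\]
The integrand has compact support. Since $\pi\matQ=0$, every $v\in\R^N$ satisfies
\begin{equation}\label{eq:dissip}
-\sum_i\pi_i(\matQ v)_i\,v_i=\frac12\sum_{i\ne j}\pi_iq_{ij}(v_i-v_j)^2\ge0\ .
\end{equation}

\begin{lemma}\label{lem:cap}
For each $c\ge0$ there is a unique $h^c\in\cH$ such that, for all $i$,
\begin{equation}\label{eq:sys}
\frac{\sigma^2(i)}2\,h_i''(z)+\mu(i)\,h_i'(z)+c\,(\matQ h)_i(z)=0\ ,\qquad a(i)<z<b(i)\ .
\end{equation}
It depends continuously on $c$ in the supremum norm, and for $c>0$
\begin{equation}\label{eq:cap}
\ell(c)=\mathcal{A}_c(h^c,g)\qquad\mbox{for every }g\in\cH\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cH_0$ be the space of differences of elements of $\cH$, that is, the product of the Sobolev spaces $H_0^1(a(i),b(i))$. The weak form of (\ref{eq:sys}) is that $\mathcal{A}_c(h,v)=0$ for all $v\in\cH_0$. For such $v$ we have $\int v_iv_i'\,dz=0$. By (\ref{eq:dissip}), $\mathcal{A}_c$ is therefore coercive on $\cH_0$, uniformly in $c\ge0$. The Lax--Milgram theorem gives existence, uniqueness and continuity in $c$. As $\matQ h$ is continuous, $h_i$ is twice continuously differentiable on $[a(i),b(i)]$.

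Let $h=h^c$ and $f_i(z)=\int_{-\infty}^zh_i(y)\,dy$. By (\ref{eq:sys}), the function
\[
k_i=\frac{\sigma^2(i)}2\,f_i''+\mu(i)f_i'+c\,(\matQ f)_i
\]
is constant on $[a(i),b(i)]$. We have $f_i'(a(i))=0$ and $f_i'(b(i))=1$, and moving $z$ to the nearest point of $[a(j),b(j)]$ lowers $f_j$ by exactly $(z-b(j))^+$. It\^o's formula thus yields
\[
\E\big[f_{J(t)}(Z(t))-f_{J(0)}(Z(0))\big]=\E\int_0^tk_{J(s)}\,ds-\E[U(t)]\ .
\]
The left side is bounded, so $\ell(c)=\sum_i\pi_ik_i=\sum_i\pi_i\int_{a(i)}^{b(i)}k_i\,g_i'\,dz$ for every $g\in\cH$. Now integrate the term containing $\matQ f$ by parts over $\R$. The boundary term at $+\infty$ vanishes because $\pi\matQ=0$, and we obtain (\ref{eq:cap}). \qed
\end{proof}

\begin{proofjoint}
\emph{Sufficiency.} Suppose that $\gamma_i=\gamma$ for all $i$, and that either $\gamma=0$ or $a\equiv0$. Define
\[
\cE(h,g)=\sum_i\pi_i\,\frac{\sigma^2(i)}2\int_\R e^{\gamma z}h_i'g_i'\,dz\ ,\qquad
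\cB(h,g)=-\sum_i\pi_i\int_\R e^{\gamma z}(\matQ h)_i\,g_i\,dz\ .
\]
The form $\cE$ is symmetric, and $\cB(v,v)\ge0$ by (\ref{eq:dissip}). We claim that
\begin{equation}\label{eq:weighted}
\ell(c)=\cE(h^c,g)+c\,\cB(h^c,g)\qquad\mbox{for every }g\in\cH\ .
\end{equation}
For $\gamma=0$ this is (\ref{eq:cap}). For $a\equiv0$ apply (\ref{eq:cap}) to the element $\tilde g\in\cH$ given on $z\ge0$ by $1-\tilde g_i=e^{\gamma z}(1-g_i)$. Integration by parts gives
\[
\int_0^\infty(h_i'+\gamma h_i)\,\tilde g_i'\,dz=\int_0^\infty h_i'\big(\tilde g_i'+\gamma(1-\tilde g_i)\big)\,dz=\int_0^\infty e^{\gamma z}h_i'g_i'\,dz\ .
\]
Since $\pi\matQ=0$, we also have $\sum_i\pi_i(\matQ h)_i\tilde g_i=e^{\gamma z}\sum_i\pi_i(\matQ h)_ig_i$. This proves the claim.

Let $0<c_1<c_2$, and put $v=h^{c_2}-h^{c_1}$ and $w=c_2h^{c_2}-c_1h^{c_1}$. By (\ref{eq:weighted}) and linearity, for $k=1,2$,
\[
c_k\,\cB(h^{c_k},v)=-\cE(h^{c_k},v)\ ,\qquad
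c_k\,\cB(h^{c_k},w)=(c_2-c_1)\,\ell(c_k)-\cE(h^{c_k},w)\ .
\]
It follows that
\begin{align*}
c_1c_2\,\cB(v,v)&=\cE(c_2h^{c_1}-c_1h^{c_2},v)=\cE(w,v)-(c_1+c_2)\,\cE(v,v)\ ,\\
\cB(w,w)&=(c_2-c_1)\big(\ell(c_2)-\ell(c_1)\big)-\cE(v,w)\ .
\end{align*}
Adding these we arrive at the identity
\[
(c_2-c_1)\big(\ell(c_2)-\ell(c_1)\big)=\cB(w,w)+c_1c_2\,\cB(v,v)+(c_1+c_2)\,\cE(v,v)\ ,
\]
whose right side is nonnegative. If it vanishes, then $v=0$ and $\cB(h^{c_1},h^{c_1})=0$. By irreducibility all components of $h^{c_1}$ are then equal, so $\matQ h^{c_1}=0$. By (\ref{eq:sys}), the derivative of the $i$th component is positive on $(a(i),b(i))$ and zero outside its closure. Hence all the intervals coincide.

\emph{Necessity.} We compute the derivative of $\ell$ at zero speed. The function $h^0_i$ is the distribution function on $[a(i),b(i)]$ with density proportional to $e^{-\gamma_iz}$. Let $p_i$ be the one with density proportional to $e^{\gamma_iz}$. On $[a(i),b(i)]$, for any $h\in\cH$,
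\[
\frac{\sigma^2(i)}2\,h_i'p_i'+\mu(i)\,h_ip_i'=\frac{\sigma^2(i)}2\,(h_ip_i')'\ .
\]
So $\mathcal{A}_0(h,p)$ does not depend on $h\in\cH$, and we denote it by $\ell(0)$. Taking $g=p$ in (\ref{eq:cap}) and using that $h^c\to h^0$ as $c\to0$, we get
\begin{equation}\label{eq:slope}
\lim_{c\to0}\frac{\ell(c)-\ell(0)}{c}=\sum_{i\ne j}\pi_iq_{ij}\int_\R(h^0_i-h^0_j)\,p_i\,dz\ .
\end{equation}
If this number is negative, then $\ell$ is not nondecreasing on $(0,\infty)$.

Suppose first that the $\gamma_i$ are not all equal. Take $a\equiv0$, $b\equiv1$ and $q_{ij}=1$ for $i\ne j$. Then (\ref{eq:slope}) equals
\[
\frac1N\sum_{i<j}\int_0^1(h^0_i-h^0_j)(p_i-p_j)\,dz\ .
\]
For $0<z<1$ the value $h^0_i(z)$ is strictly increasing in $\gamma_i$ and $p_i(z)$ is strictly decreasing in $\gamma_i$, so the sum is negative. This completes the proof of (i).

For (ii) it remains to consider $\gamma_i=\gamma\ne0$ and $N\ge3$. The rates of the two regulators differ by $\sum_i\pi_i\mu(i)$, which does not depend on $c$. We may therefore reverse and rescale space, and assume that $\gamma=-1$. Let the chain run through the cycle $1\to2\to\cdots\to N\to1$ at unit rates. Assign the interval $[0,K]$ to state $1$, the interval $[K,2K]$ to state $2$, and $[0,3K]$ to all other states. Put
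\[
m_{ij}=\int_\R(1-p_i)\,h^0_j\,dz\ .
\]
The integrals $\int(h^0_i-h^0_j)\,dz$ sum to zero around the cycle, so $N$ times the right side of (\ref{eq:slope}) equals
\begin{equation}\label{eq:cycle}
m_{12}+m_{23}+m_{31}-m_{11}-m_{22}-m_{33}\ .
\end{equation}
Here $m_{ij}=\E[(\xi_i+\eta_j+a(i)-b(j))^+]$, where $\xi_i$ and $\eta_j$ are independent standard exponential variables, conditioned not to exceed the lengths of the $i$th and $j$th intervals respectively.

Clearly $m_{12}=0$ and $m_{33}\ge0$. Without the conditioning, $\E[(\xi+\eta-t)^+]=(t+2)e^{-t}$ for $t\ge0$. Hence, with $C=(1-e^{-K})^{-2}$,
\[
m_{23}\le C(2K+2)e^{-2K}\quad\mbox{ and }\quad m_{31}\le C(K+2)e^{-K}\ .
\]
On the other hand,
\[
m_{11}=m_{22}\ge e^{-K}\int_0^Ku(K-u)e^{-u}\,du\ge(K-2)e^{-K}\ .
\]
Thus (\ref{eq:cycle}) is at most $-Ke^{-K}(1+o(1))$ as $K\to\infty$, and it is negative for large $K$. \qed
\end{proofjoint}

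\begin{remark}
In the two positive cases, (\ref{eq:weighted}) also gives a Dirichlet principle. If $\matQ$ is reversible, then $\cB$ is symmetric and
\[
\ell(c)=\min_{g\in\cH}\big(\cE(g,g)+c\,\cB(g,g)\big)\ .
\]
For general $\matQ$, taking $g=h^c$ in (\ref{eq:weighted}) shows that $\ell(c)$ is at least this minimum. By (\ref{eq:dissip}), the minimum is the loss rate for the average of $\matQ$ and its time reversal. Thus making the environment reversible in this way never increases the loss.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Modulated Barriers for Dividend Payout and Ruin}\label{sec:ruin}

We return to an unmodulated process $X$, now regarded as the cumulative profit of a company. Suppose that the company starts with no capital, pays out any surplus above $b(ct)$, and receives capital injections to keep its surplus nonnegative. Its dividends are then $U_c$ and its injections are $L_c$. For $b$ as in Section~\ref{sec:model}, Theorem~\ref{thm:loss} says that the expected discounted dividends, the expected discounted injections and their difference are all nondecreasing in the speed of the dividend barrier.

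Suppose next that there are no dividends or injections, and that the company is ruined when its surplus $z+X(t)$ falls below a random level $a(ct)$. A bankruptcy level of this kind, modulated by a two-state chain, appears in \cite{fsz}. Ruin occurs if and only if $z<M_c$, where
\[
M_c=\sup_{t\ge0}\big(a(ct)-X(t)\big)\ .
\]

\begin{corollary}\label{cor:ruin}
Let $\mu\ge0$, and let $a$ be any real valued stationary c\`adl\`ag process which is independent of $W$. For every initial capital $z$, the ruin probability $\Pr\{M_c>z\}$ is nondecreasing in $c$.
\end{corollary}

\begin{proof}
Let $0<c_1<c_2$. Apply Theorem~\ref{thm:coupling} with $c=c_2/c_1$ to the process $n-X$, stopped at its first zero $T_n$, and take $(D,D',h)$ independent of $a$. Then
\[
\sup_{0\le s\le T}\big(a(c_1s+c_1h)+D(s)\big)\le\sup_{0\le s\le T'}\big(a(c_2s)+D'(s)\big)\ .
\]
As in the proof of Theorem~\ref{thm:main}, $a(\cdot+c_1h)$ is a copy of $a$ which is independent of $D$. Hence $\sup_{s\le T_n}(a(cs)-X(s))$ is stochastically nondecreasing in $c$. It increases to $M_c$ as $n\to\infty$. \qed
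\end{proof}

\subsection{An example with Poisson input}

Corollary~\ref{cor:ruin}, and with it the coupling of Theorem~\ref{thm:coupling}, does not extend to all L\'evy processes. Let $P$ be a Poisson process with rate $2$ and $X(t)=P(t)-t$. Let
\[
a(t)=A\sin\big(2\pi(t+\Theta)\big)\ ,\qquad 0<A<\frac1{2\pi}\ ,
\]
where $\Theta$ is uniform on $[0,1]$ and independent of $P$. The supremum $S$ of $-X$ has a finite mean, and it is the left limit of $-X$ at some jump epoch $\tau$.

At speed $c=1$ the barrier is in resonance with the input. The function $\psi(y)=y+a(y)$ is increasing, and $a(t)-X(t)=\psi(-X(t))$ because $P$ is integer valued. Therefore $M_1=\psi(S)$ and $\E[M_1]=\E[S]$.

At speed $c=1/2$ we have $M_{1/2}\ge S+a(\tau/2)$, and the right side has mean $\E[S]$. This inequality is strict with positive probability. To see it, let $t_1<t_2$ be the first two jump epochs. For $0<\varepsilon<1$, the following event has positive probability: $1-\varepsilon<t_2-t_1<1$, the process $-X$ stays below $t_1$ after time $t_2$, and $a(t_1/2)<-A/2$. On this event $\tau=t_1$ and $S=t_1$. Evaluating the supremum just before $t_2$, and using that $a(t+1/2)=-a(t)$, we get
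\[
M_{1/2}\ge S-\varepsilon+\frac A2-\pi A\varepsilon\ ,
\]
which exceeds $S+a(\tau/2)$ when $\varepsilon$ is small.

Hence $\E[M_{1/2}]>\E[M_1]$, and for some initial capital the slower barrier gives the larger ruin probability. We do not know which L\'evy processes share the monotonicity that Corollary~\ref{cor:ruin} establishes for Brownian motion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
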